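\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EB}{\mathbf{E}}
\newcommand{\PB}{\mathbf{P}}
\newcommand{\tm}{t_{\mathrm{meet}}^{\pi}}
\newcommand{\hP}{\hat P}
\newcommand{\hQ}{\hat Q}
\newcommand{\Lk}{\hat L_{\mathrm{kill}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}

\begin{document}

\title[Optimal bounds on meeting times]{Meeting times of Markov chains: a universal lower bound and optimal perturbation bounds}
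\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider two independent stationary copies of a finite, irreducible, aperiodic Markov chain with invariant distribution $\pi$. The singular value method of van Belle and Klimovsky approximates their expected meeting time by $\|\pi\|_2^{-2}$. We determine how accurate this approximation can be guaranteed to be. The expected meeting time is always at least $\|\pi\|_2^{-2}-\|\pi\|_2^{-1}$, without reversibility or any assumption on the speed of mixing. Suppose that, in $\ell^2(\pi\otimes\pi)$, killing on the diagonal perturbs the generator of the pair by at most $\kappa\le1$, and that this generator has singular gap at least $\sigma$, where $\sigma\le 1/4$. Then the worst possible relative error is, up to absolute constants,
\[
\min\{\kappa/\sqrt{\sigma},\,\kappa^{2/3}\}+(\kappa^2/\sigma)\log(2+\sigma/\kappa^2).
\]
Among reversible chains it is of order $\kappa+\kappa^2/\sigma$.
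\end{abstract}

\maketitle

\section{Introduction}

Let $P$ be an irreducible, aperiodic transition matrix on $[n]$, $n\ge2$, with invariant distribution $\pi$. The word \emph{chain} will refer to such a matrix. Run two independent discrete time copies $(X_k)_{k\ge0}$ and $(Y_k)_{k\ge0}$, both started from $\pi$, and define the \emph{meeting time} and its mean by
\begin{equation}
\tau:=\inf\{k\ge0: X_k=Y_k\},\qquad \tm:=\EB[\tau].
\end{equation}
At each fixed time the copies coincide with probability $\|\pi\|^2$, where $\|\cdot\|$ is the Euclidean norm. This suggests that
\begin{equation}\label{eq:approx}
\tm\approx\|\pi\|^{-2}.
\end{equation}
How wrong can \eqref{eq:approx} be?

Van Belle and Klimovsky \cite{BK24} approach $\tm$ by treating the killing of the pair on the diagonal as a matrix perturbation. They obtain $\tm\sim n$ on sufficiently dense Erd\H{o}s--R\'enyi graphs, and the revised version \cite{BK26a} of their paper gives a criterion for \eqref{eq:approx} for general chains. The method has two inputs: the size of the perturbation and the singular gap of the unperturbed generator. We find, up to absolute constants, the best error bound that these two inputs allow. We also show that the lower half of \eqref{eq:approx} needs neither of them.

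\subsection*{Outline of the article.}
Sections~\ref{sec:lower}--\ref{sec:graphs} contain the results, and Section~\ref{sec:lit} compares them with earlier work. The lower bound is proved in Section~\ref{sec:formula} and the error bounds in Section~\ref{sec:pert}. Section~\ref{sec:examples} constructs the chains that attain them and treats random walks on graphs. Section~\ref{sec:discussion} lists what remains open.

\subsection{A lower bound for all chains}\label{sec:lower}
Our first result says that, when $\pi_{\max}:=\max_x\pi_x$ is small, no chain meets appreciably faster than independent sampling from $\pi$.

\begin{theorem}[Universal lower bound]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Every chain satisfies
\begin{equation}\label{eq:lower}
\tm\ \ge\ \Big(\sum_{x}\frac{\pi_x^2}{1-\pi_x}\Big)^{-1}\ \ge\ \frac{1-\pi_{\max}}{\|\pi\|^2}\ \ge\ \frac1{\|\pi\|^2}-\frac1{\|\pi\|}.
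\end{equation}
The first inequality is an equality if and only if $P_{xy}=1/n$ for all $x,y$.
\item[(b)] There are chains with $\|\pi\|$ arbitrarily small and $\tm\le\|\pi\|^{-2}-\frac38\|\pi\|^{-1}$.
\end{enumerate}
\end{theorem}

\begin{remark}
A union bound gives $\tm\ge(\frac12-o(1))\|\pi\|^{-2}$ as $\|\pi\|\to0$. Stationarity and independence alone give no more: two opposite rotations of a cycle of odd length $n$ meet after $(n-1)/2$ steps on average. For reversible chains it is classical that $\tm\ge\|\pi\|^{-2}-2$, see Section~\ref{sec:lit}. Thus non-reversibility can speed up meeting, but only at second order.
\end{remark}

Chains that attain the bound asymptotically also have a universal limit law.

\begin{theorem}[Rigidity]\label{thm:rigid}
If a sequence of chains satisfies $\pi_{\max}\to0$ and $\|\pi\|^2\tm\to1$, then $\|\pi\|^2\tau$ converges in law to the exponential distribution with mean one.
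\end{theorem}

\subsection{The optimal error of the perturbative approximation}\label{sec:error}
Let $\Pi:=\diag(\pi)$ and $\hP:=\Pi^{1/2}P\Pi^{-1/2}$. Let $E$ be the orthogonal projection of $\R^n\otimes\R^n$ onto the coordinates $(x,y)$ with $x\ne y$. The generator of the pair and its diagonally killed version are
\[
\hat L:=I-\hP\otimes\hP,\qquad \Lk:=I-(\hP\otimes\hP)E.
\]
As in \cite{BK26a}, the conjugation amounts to working in $\ell^2(\pi\otimes\pi)$. For uniform $\pi$ these are the matrices of \cite{BK24}. Writing $\|\cdot\|$ also for the operator norm, define the \emph{perturbation norm} and the \emph{singular gap} by
\[
\kappa(P):=\|\Lk-\hat L\|,\qquad \sigma(P):=\text{the second least singular value of }\hat L.
\]
One always has $\kappa(P)\le1$ and $\sigma(P)\le2$. The worst relative error compatible with bounds on these two numbers is
\begin{equation}\label{eq:Err}
\Err(\kappa,\sigma):=\sup\Big\{\big|\|\pi\|^2\tm-1\big| : \kappa(P)\le\kappa,\ \sigma(P)\ge\sigma\Big\},
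\end{equation}
where the supremum runs over chains of all sizes. The following is our main result.

\begin{theorem}[Optimal error]\label{thm:main}
Let $0<\kappa\le1$ and $0<\sigma\le\frac14$, and let $\asymp$ denote equality up to absolute constant factors.
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{eq:main}
\Err(\kappa,\sigma)\ \asymp\ \min\Big\{\frac{\kappa}{\sqrt\sigma},\,\kappa^{2/3}\Big\}+\frac{\kappa^2}{\sigma}\log\Big(2+\frac{\sigma}{\kappa^2}\Big).
\end{equation}
\item[(b)] If the supremum in \eqref{eq:Err} is restricted to reversible chains, or to chains with $\pi_{\max}\le2\pi_{\min}$, then it is $\asymp\kappa+\kappa^2/\sigma$.
\end{enumerate}
In each case, the supremum tends to zero if and only if $\kappa^2/\sigma\to0$.
\end{theorem}

Apart from the logarithm, \eqref{eq:main} has three regimes. As $\sigma$ decreases, the error grows like $\kappa/\sqrt\sigma$ until $\sigma=\kappa^{2/3}$. It then stays at $\kappa^{2/3}$ until $\sigma=\kappa^{4/3}$, and afterwards it grows like $\kappa^2/\sigma$.

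\begin{remark}[Comparison with overlap detectability]\label{rem:compare}
Put $\hat M:=\max_y\|\hP^\top\hP e_y\|^2$, where $(e_y)$ is the standard basis. Then $\kappa(P)^2\le\hat M$, see \eqref{eq:kappaM}. By \cite[Theorem~1.1]{BK26a}, the relative error is at most $17\delta$ whenever $\delta:=\hat M^{1/2}/\sigma(P)\le1/14$. This gives \eqref{eq:approx} under the condition $\hat M=o(\sigma(P)^2)$, called overlap detectability there. Theorems~\ref{thm:rigid} and~\ref{thm:main} give both \eqref{eq:approx} and the exponential law under $\hat M=o(\sigma(P))$. This cannot be relaxed to $\hat M=O(\sigma(P))$, because $\hat M=\kappa(P)^2$ in the examples of Section~\ref{sec:sym}.
\end{remark}

\subsection{Meeting times of random walks on graphs of large degree}\label{sec:graphs}

\begin{corollary}[Sharp degree condition]\label{cor:graphs}
Consider simple random walks on a sequence of strongly connected, aperiodic, possibly directed graphs with minimal out-degree $d$. If $d\,\sigma(P)\to\infty$, then $\|\pi\|^2\tm\to1$ and $\|\pi\|^2\tau$ is asymptotically exponential with mean one.

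Conversely, for every integer $m\ge2$ there is a sequence of undirected vertex-transitive graphs with degree $d\to\infty$, $d\,\sigma(P)=m$ and
\[
\frac1n\,\tm\to1+\frac{m-1}{2m^2}.
\]
\end{corollary}

In particular, the codegree and spectral hypotheses in \cite[Theorem~5.1]{BK24} can together be replaced by $d\,\sigma(P)\to\infty$, and no constant lower bound on $d\,\sigma(P)$ suffices.

\subsection{Related literature}\label{sec:lit}
Durrett \cite{Dur10} predicted \eqref{eq:approx} up to a factor that depends on the local geometry. That factor was identified for random directed graphs in \cite{ACHQ24}. Bounds up to constants in terms of $\|\pi\|$ and collision counts appear in \cite{KMS23}. Exponential approximations under mixing assumptions are given in \cite{AB92,Oli13,BK26a}, whereas Theorem~\ref{thm:rigid} has no such assumption. The fluctuations of $\tm$ on Erd\H{o}s--R\'enyi graphs are determined in \cite{BK26b}.

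For reversible chains, the extremal characterization of mean hitting times \cite[Proposition~3.41]{AF02}, tested on the indicator of the diagonal, gives $\tm\ge(1-\|\pi\|^2)^2/\|\pi\|^2$. Koval, Peres and Trapman \cite{KPT26} use this principle on random graphs. For uniform $\pi$, the bound $\tm\ge n-1$ is elementary even without reversibility, because two copies started at a common state coincide at each later time with probability at least $1/n$. The new case in Theorem~\ref{thm:lower} is that of non-reversible chains with non-uniform $\pi$.

Chatterjee \cite{Cha23} used singular values of the generator to define a gap for non-reversible chains. Eberle and L\"orler \cite{EL26} showed, for continuous time processes, that the inverse singular gap of the two-point motion is equivalent to the relaxation time. We do not use this result, but it explains the meaning of $\sigma(P)$. The closest result to Theorem~\ref{thm:main} that we know of is the one recalled in Remark~\ref{rem:compare}.

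\section{Meeting times: A resolvent representation and a lower bound}\label{sec:formula}

In this section, we prove Theorem~\ref{thm:lower}(a) and Theorem~\ref{thm:rigid}. Abbreviate $t:=\tm$ and $q:=\|\pi\|^2$, and put
\[
\Phi:=\hP\otimes\hP,\qquad\varphi:=\sqrt\pi\otimes\sqrt\pi,\qquad\Phi_0:=\Phi-\varphi\varphi^\top,\qquad B_k:=\hP^k-\sqrt\pi\sqrt\pi^{\top}\quad(k\ge0).
\]
The matrix $\hP$ is a contraction by Jensen's inequality, and both $\hP$ and $\hP^\top$ fix $\sqrt\pi$. Hence $\Phi$ and $\Phi_0$ are contractions. By irreducibility and aperiodicity, $B_k$ and $\Phi_0^k$ decay geometrically.

Let $J\colon\R^n\to\R^n\otimes\R^n$ be the isometry $Je_x:=e_x\otimes e_x$, so that $JJ^\top=I-E$ and $J^\top\varphi=\pi$. Define
\[
R:=(I-\Phi_0)^{-1},\qquad G:=J^\top R\Phi_0J=J^\top RJ-I.
\]
Thus $G_{xy}=\sum_{k\ge1}\big((\hP^k)_{xy}^2-\pi_x\pi_y\big)$. Finally, let
\[
w_x:=\frac{\PB(X_\tau=x)}{\pi_x},\qquad a:=\frac{\pi}{\|\pi\|},\qquad b:=\|\pi\|\,w.
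\]
These vectors are non-negative, and $\ip{w}{\pi}=\ip ab=1$. The first lemma is an instance of the usual expression of hitting times through the fundamental matrix, cf.~\cite[Chapter~2]{AF02}.

\begin{lemma}\label{lem:formula}
We have $(I+G)^\top w=(t+1)\pi$ and
\begin{equation}\label{eq:quadratic}
t=\sum_{k\ge0}\sum_{x,y}w_xw_y\big((\hP^k)_{xy}^2-\pi_x\pi_y\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $y$, write $Z_k:=(X_k,Y_k)$, and let
\[
F(z):=\sum_{k\ge0}\big(\pi_y^{-2}\,\PB_z(Z_k=(y,y))-1\big).
\]
Then $\EB F(Z_0)=0$, and $\EB_zF(Z_1)=F(z)+1$ for $z\ne(y,y)$. The pair chain is irreducible, so $\tau$ is integrable, and optional stopping gives
\[
t=\EB F(Z_\tau)=\sum_x\pi_xw_x\sum_{k\ge0}\big(\pi_y^{-2}(P^k)_{xy}^2-1\big).
\]
Since $(\hP^k)_{xy}^2=\pi_x(P^k)_{xy}^2/\pi_y$, this reads
\[
t\pi_y=\sum_xw_x\sum_{k\ge0}\big((\hP^k)_{xy}^2-\pi_x\pi_y\big).
\]
The term $k=0$ equals $w_y-\pi_y$, which gives the first claim. Multiplying by $w_y$ and summing over $y$ gives the second.
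\end{proof}

\begin{proposition}\label{prop:stability}
Let $\Xi:=\sum_{k\ge1}\sum_{x,y}b_xb_y(B_k)_{xy}^2\ge0$. Then
\begin{equation}\label{eq:stability}
qt\ \ge\ \sum_x(1-\pi_x)b_x^2+\Xi\ \ge\ (1-\pi_{\max})\big(1+\|b-a\|^2\big)+\Xi.
\end{equation}
\end{proposition}

\begin{proof}
Put $v:=\Pi^{1/2}w$, so that $\ip{v}{\sqrt\pi}=1$, and put $f:=\sum_{k\ge0}B_kv$. Expanding the square in \eqref{eq:quadratic} gives
\begin{equation}\label{eq:expand}
t=2\ip vf+\sum_{k\ge0}\sum_{x,y}w_xw_y(B_k)_{xy}^2.
\end{equation}
The matrix $B_0$ is the orthogonal projection onto the complement of $\sqrt\pi$. We have $B_0f=f$ and $\hP f=f-B_0v$. Therefore $\|\hP f\|\le\|f\|$ implies
\[
2\ip vf=2\ip{B_0v}{f}\ge\|B_0v\|^2=\sum_x\pi_xw_x^2-1.
\]
The term $k=0$ in \eqref{eq:expand} equals $\sum_x(1-2\pi_x)w_x^2+1$. Adding these two contributions and multiplying by $q$ proves the first inequality. The second holds because $b-a$ is orthogonal to the unit vector $a$.
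\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
By Cauchy--Schwarz and \eqref{eq:stability},
\[
1=\ip w\pi^2\le\Big(\sum_x(1-\pi_x)w_x^2\Big)\sum_x\frac{\pi_x^2}{1-\pi_x}\le t\sum_x\frac{\pi_x^2}{1-\pi_x}.
\]
The other inequalities in \eqref{eq:lower} follow from $\pi_x\le\pi_{\max}\le\|\pi\|$.

In case of equality, $w_x$ is proportional to $\pi_x/(1-\pi_x)$ and $\Xi=0$. Hence $B_1=0$, that is, all rows of $P$ equal $\pi$. For such a chain $w$ is proportional to $\pi$, which forces $\pi$ to be uniform. Conversely, $t=n-1$ when all entries of $P$ equal $1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
We have $q\le\pi_{\max}\to0$, and \eqref{eq:stability} gives $\|b-a\|\to0$ and $\Xi\to0$. Fix $\theta>0$ and put
\[
z:=e^{-\theta q},\qquad\beta:=\EB[z^\tau],\qquad b'_x:=\frac{\|\pi\|}{\pi_x}\,\EB[z^\tau;X_\tau=x].
\]
Then $0\le b'\le b$ and $\ip a{b'}=\beta$. Decomposing the event $\{X_j=Y_j=y\}$ at the first meeting and summing against $z^j$ gives
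\[
\frac{\pi_y^2}{1-z}=\sum_x\EB[z^\tau;X_\tau=x]\sum_{k\ge0}z^k(P^k)_{xy}^2.
\]
Multiply by $qw_y/\pi_y$ and sum over $y$ to obtain
\[
\frac q{1-z}=\ip{b'}{b}+\sum_{k\ge1}\sum_{x,y}z^kb'_xb_y\big(\sqrt{\pi_x\pi_y}+(B_k)_{xy}\big)^2.
\]
The first term on the right is $\beta+o(1)$. Without the $B_k$, the second would equal $\beta qz/(1-z)=\beta/\theta+o(1)$. By the triangle inequality in $\ell^2$ with weights $z^kb'_xb_y$, including the $B_k$ changes its square root by at most $\sqrt\Xi$. Thus $1/\theta=\beta+\beta/\theta+o(1)$, so $\EB[e^{-\theta q\tau}]\to1/(1+\theta)$. The continuity theorem for Laplace transforms completes the proof.
\end{proof}

\section{Matrix perturbation bounds}\label{sec:pert}

In this section, we prove the upper bounds in Theorem~\ref{thm:main}. Fix $\kappa\le1$, $\sigma\le\frac14$ and a chain with $\kappa(P)\le\kappa$ and $\sigma(P)\ge\sigma$. From now on
\[
s:=\kappa^2/\sigma,
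\]
and $C$ denotes an absolute constant whose value may change. Since $\kappa(P)=\|\Phi J\|$, we have $\|\Phi_0J\|\le\|\Phi J\|\le\kappa$. Applying $\Phi J$ to $e_y$, and its transpose to $\varphi$ and to $\psi\otimes\psi$, we get
\begin{equation}\label{eq:basic}
\|\hP e_y\|^2\le\kappa,\qquad\|\pi\|\le\kappa,\qquad\sum_y(\hP^\top\psi)_y^4\le\kappa^2\quad\text{if }\|\psi\|=1.
\end{equation}
For $\varepsilon\ge0$, let $R_\varepsilon:=((1+\varepsilon)I-\Phi_0)^{-1}$, so that $R_0=R$.

\begin{lemma}\label{lem:resolvent}
We have $\|R_\varepsilon\|\le(\varepsilon^2+\sigma^2)^{-1/2}$. For $0\le\varepsilon\le\sigma$ and every vector $v$,
\begin{equation}\label{eq:energy}
\max\big\{\|R_\varepsilon v\|^2,\|R_\varepsilon^\top v\|^2\big\}\le\frac4\sigma\ip v{R_\sigma v}.
\end{equation}
Moreover, $\|G\|\le\kappa\|J^\top R\|\le2(\sqrt s+s)$.
\end{lemma}

\begin{proof}
The matrix $I-\Phi_0$ fixes $\varphi$ and agrees with $\hat L$ on the invariant subspace $\varphi^\perp$. Hence $\|(I-\Phi_0)f\|\ge\sigma\|f\|$ for all $f$. Also $\ip f{(I-\Phi_0)f}\ge0$. Expanding $\|\varepsilon f+(I-\Phi_0)f\|^2$ proves the first claim.

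The identity $R_\varepsilon=(I+(\sigma-\varepsilon)R_\varepsilon)R_\sigma$ now gives $\|R_\varepsilon v\|\le2\|R_\sigma v\|$. With $f=R_\sigma v$, we have $\ip vf=\sigma\|f\|^2+\ip f{(I-\Phi_0)f}\ge\sigma\|f\|^2$. The same holds for the transposes, which proves \eqref{eq:energy}.

Finally, let $v=Jc$ with $\|c\|=1$, and let $f:=R_\sigma^\top v$. From $(1+\sigma)f=v+\Phi_0^\top f$ we obtain
\[
\sigma\|f\|^2\le(1+\sigma)\ip vf=1+\ip{\Phi_0Jc}{f}\le1+\kappa\|f\|.
\]
Therefore $\|R^\top v\|\le2\|f\|\le2(\sigma^{-1/2}+\kappa/\sigma)$, as required.
\end{proof}

The next lemma settles the case in which $s$ is not small.

\begin{lemma}\label{lem:large}
We have $q(t+1)\le C(1+s)$.
\end{lemma}

\begin{proof}
Let $v:=Jw$ and $\Gamma(\varepsilon):=\ip v{R_\varepsilon v}$. Lemma~\ref{lem:formula} gives $\Gamma(0)=t+1$. Since $\ip v\varphi=1$, for $\varepsilon>0$ we have
\begin{equation}\label{eq:Gamma}
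\Gamma(\varepsilon)+\frac1\varepsilon=\frac{\|w\|^2+1}{1+\varepsilon}+\sum_{k\ge1}\frac{\ip v{\Phi^kv}}{(1+\varepsilon)^{k+1}}.
\end{equation}
All numerators are non-negative, so this expression decreases in $\varepsilon$. In particular, $\Gamma(\sigma)\le\Gamma(\sigma/8)+7/\sigma$. On the other hand, $R-R_\varepsilon=\varepsilon RR_\varepsilon$ and \eqref{eq:energy} give $|\Gamma(0)-\Gamma(\sigma/8)|\le\Gamma(\sigma)/2$. Together,
\[
\Gamma(\sigma)\le2(t+1)+14/\sigma.
\]
Write $\xi:=q(t+1)$, and note that $q/\sigma\le s$ by \eqref{eq:basic}. From \eqref{eq:Gamma} and \eqref{eq:energy},
\[
q\|w\|^2\le C(\xi+s),\qquad q\kappa^2\|R^\top v\|^2\le Cs(\xi+s).
\]
Lemma~\ref{lem:formula} states that $(t+1)\pi=w+(\Phi_0J)^\top R^\top v$. Taking squared norms and multiplying by $q$ yields $\xi^2\le C(1+s)(\xi+s)$, and the claim follows.
\end{proof}

For small $s$, the error will be governed by $\ip a{Ga}=\sum_{k\ge1}(u_k-q)$, where
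\[
u_k:=\ip{Ja}{\Phi^kJa}=\frac1q\sum_{x,y}\pi_x^2(P^k)_{xy}^2=\PB(X_k=Y_k\mid X_0=Y_0).
\]
The following estimate on repeated meetings produces the exponent $2/3$. It does not involve the gap.

\begin{proposition}[Repeated meetings]\label{prop:repeat}
For every integer $N\ge0$,
\[
\sum_{k=1}^Nu_k\le4\kappa^{2/3}+18N\kappa^2.
\]
\end{proposition}

\begin{proof}
Let $r:=\kappa^{1/3}$. We split the pairs $(x,y)$ in the definition of $u_k$ into two classes.

\emph{Pairs with $\pi_y>r\pi_x$.} Let $\Delta:=I-\hP^\top\hP$. Then $\hP^k=\Delta\hP^k+\hP^\top\hP^{k+1}$, so for these pairs
\[
\pi_x^2(P^k)_{xy}^2=\pi_x\pi_y(\hP^k)_{xy}^2\le\frac2r\,\pi_y^2(\Delta\hP^k)_{xy}^2+2\pi_x\pi_y(\hP^\top\hP^{k+1})_{xy}^2.
\]
The matrix $\Delta$ is symmetric with spectrum in $[0,1]$, whence $\|\Delta f\|^2\le\|f\|^2-\|\hP f\|^2$. By telescoping,
\[
\sum_{k\ge1}\sum_x(\Delta\hP^k)_{xy}^2=\sum_{k\ge1}\|\Delta\hP^ke_y\|^2\le\|\hP e_y\|^2\le\kappa.
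\]
Furthermore,
\[
\sum_{x,y}\pi_x\pi_y(\hP^\top\hP^{k+1})_{xy}^2=\ip{\Phi J\pi}{\Phi^k\Phi J\pi}\le\kappa^2q.
\]
So this class contributes at most $2\kappa/r+2N\kappa^2$ to $\sum_{k\le N}u_k$.

\emph{Pairs with $\pi_y\le r\pi_x$.} Fix $x$. Here we telescope the moment of order $3/2$ of the density $h_k(i):=(P^k)_{xi}/\pi_i$, namely
\[
V_k:=\sum_i\pi_ih_k(i)^{3/2},\qquad V_0=\pi_x^{-1/2}.
\]
Fix $k\ge0$ and set
\[
M_\alpha(y):=\sum_i\frac{\pi_iP_{iy}}{\pi_y}\,h_k(i)^\alpha,\qquad D(y):=\pi_y\big(M_{3/2}(y)-M_1(y)^{3/2}\big).
\]
The weights $\pi_iP_{iy}/\pi_y$ sum to one over $i$, and $M_1=h_{k+1}$. Hence $D(y)\ge0$ by Jensen's inequality, and $\sum_yD(y)=V_k-V_{k+1}$. We claim that
\begin{equation}\label{eq:dichotomy}
(P^{k+1})_{xy}^2=\pi_y^2M_1(y)^2\le16\,\pi_y^2M_{1/2}(y)^4+2\sqrt{\kappa\pi_y}\,D(y).
\end{equation}

Suppose first that $M_{3/2}\le2M_1^{3/2}$ at $y$. By Cauchy--Schwarz, $M_1^2\le M_{1/2}M_{3/2}$. Thus $M_1^{1/2}\le2M_{1/2}$, and \eqref{eq:dichotomy} holds. Otherwise $\pi_yM_{3/2}(y)\le2D(y)$. H\"older's inequality with exponents $2,4,4$ gives
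\[
\sum_i\pi_ih_k(i)P_{iy}\le\Big(\sum_i\pi_ih_k(i)^{3/2}P_{iy}\Big)^{1/2}\Big(\sum_i\pi_ih_k(i)\Big)^{1/4}\Big(\sum_i\pi_iP_{iy}^2\Big)^{1/4}.
\]
The three sums on the right equal $\pi_yM_{3/2}(y)$, $1$ and $\pi_y\|\hP e_y\|^2\le\kappa\pi_y$. Squaring proves \eqref{eq:dichotomy} in this case too.

The vector $\psi_i:=(P^k)_{xi}^{1/2}$ has norm one, and $(\hP^\top\psi)_y=\sqrt{\pi_y}\,M_{1/2}(y)$. So $\sum_y\pi_y^2M_{1/2}(y)^4\le\kappa^2$ by \eqref{eq:basic}. Summing \eqref{eq:dichotomy} over $y$ and over $0\le k<N$ yields
\[
\sum_{k=1}^N\ \sum_{y:\,\pi_y\le r\pi_x}(P^k)_{xy}^2\le16N\kappa^2+2\sqrt{\kappa r\pi_x}\,V_0=16N\kappa^2+2\sqrt{\kappa r}.
\]
Average this over $x$ with weights $\pi_x^2/q$ and add the first class. Since $\kappa/r=\sqrt{\kappa r}=\kappa^{2/3}$, the proposition follows.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
By Theorem~\ref{thm:lower}(a) and \eqref{eq:basic}, $1-qt\le\kappa$. This is within both claimed bounds, so it remains to bound $qt-1$ from above. For $s\ge1/100$, Lemma~\ref{lem:large} gives $qt\le Cs$, which suffices.

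Let $s<1/100$. By Lemma~\ref{lem:resolvent}, $\|G\|\le\kappa\|J^\top R\|\le3\sqrt s\le3/10$. Lemma~\ref{lem:formula} and $\ip w\pi=1$ give $1=q(t+1)\ip a{(I+G)^{-1}a}$. Expanding the inverse,
\begin{equation}\label{eq:firstorder}
qt-1\le\ip a{Ga}+Cs.
\end{equation}

(a) We already know that $\ip a{Ga}\le3\sqrt s$. For a second bound, let $\zeta$ be a sum of $m$ independent variables, each taking the value $k\ge0$ with probability $\sigma(1+\sigma)^{-k-1}$. Then $\EB\zeta=m/\sigma$, and $\EB[\Phi_0^\zeta]=(\sigma R_\sigma)^m$ has norm at most $2^{-m/2}$ by Lemma~\ref{lem:resolvent}. Take expectations in
\[
R\Phi_0=\sum_{k=1}^\zeta\Phi_0^k+R\,\Phi_0^\zeta\,\Phi_0
\]
and apply Proposition~\ref{prop:repeat}. This gives
\[
\ip a{Ga}\le\EB\sum_{k=1}^\zeta u_k+2^{-m/2}\kappa\|J^\top R\|\le4\kappa^{2/3}+18ms+3\sqrt s\,2^{-m/2}.
\]
For $m=\lceil\log_2(1/s)\rceil$, the right side is at most $4\kappa^{2/3}+Cs\log(1/s)$. Inserting the smaller of the two bounds into \eqref{eq:firstorder} proves the upper bound in \eqref{eq:main}.

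(b) From $R\Phi_0=\Phi_0+\Phi_0R\Phi_0$ we get
\[
\ip a{Ga}\le u_1+\frac\kappa\sigma\|\Phi^\top Ja\|,\qquad u_1=\sum_{x,y}a_xa_y\hP_{xy}^2.
\]
If the chain is reversible, then $\hP$ is symmetric. So $\|\Phi^\top Ja\|\le\kappa$, and $2a_xa_y\le a_x^2+a_y^2$ together with \eqref{eq:basic} gives $u_1\le\kappa$. If instead $\pi_{\max}\le2\pi_{\min}$, then $a_x\le2a_y$ gives $u_1\le2\kappa$. Since $\hP\hP^\top$ and $\hP^\top\hP$ have the same Frobenius norm, in this case also
\[
\|\Phi^\top Ja\|^2=\sum_{x,y}a_xa_y(\hP\hP^\top)_{xy}^2\le4\sum_{x,y}a_xa_y(\hP^\top\hP)_{xy}^2=4\|\Phi Ja\|^2\le4\kappa^2.
\]
In both cases $\ip a{Ga}\le2\kappa+2s$, and \eqref{eq:firstorder} finishes the proof.
\end{proof}

\section{Extremal chains and application to graphs}\label{sec:examples}

In this section, we show that every term in Theorem~\ref{thm:main} is needed. Along the way we prove Corollary~\ref{cor:graphs} and Theorem~\ref{thm:lower}(b).

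\subsection{Symmetric chains}\label{sec:sym}
For any chain, $\kappa(P)^2$ is the norm of the symmetric matrix $(\Phi J)^\top\Phi J$, whose entries are $(\hP^\top\hP)_{xy}^2$. Its largest row sum is $\hat M$, so
\begin{equation}\label{eq:kappaM}
\kappa(P)^2\le\hat M\le\max_y\|\hP e_y\|^2=\max_y\sum_i\frac{\pi_iP_{iy}^2}{\pi_y}\le\max_{i,y}P_{iy}.
\end{equation}
Now let $P$ be symmetric and invariant under a transitive permutation group, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. All the row sums above then equal $\frac1n\tr P^4$. Also $X_\tau$ is uniform, so $w_x=1$ for all $x$. With \eqref{eq:quadratic}, we get
\begin{equation}\label{eq:transitive}
\begin{gathered}
t=\sum_{k\ge0}(\tr P^{2k}-1)=\sum_{i\ge2}\frac1{1-\lambda_i^2},\\
\kappa(P)^2=\hat M=\frac1n\sum_i\lambda_i^4,\qquad\sigma(P)=1-\max_{(i,j)\ne(1,1)}\lambda_i\lambda_j.
\end{gathered}
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
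Take $m$ blocks of $D$ states each, and let $0<\lambda<1$. With probability $\lambda$ the chain moves to a uniform state of its current block. Otherwise it moves to a uniform state of the whole space. The eigenvalues are $1$, then $\lambda$ with multiplicity $m-1$, and otherwise $0$. By \eqref{eq:transitive}, $\sigma(P)=1-\lambda$ and, as $m\to\infty$,
\[
\kappa(P)^2\to\frac{\lambda^4}D,\qquad qt-1\to\frac{\lambda^2}{D(1-\lambda^2)}.
\]
The choice $D=1$, $\lambda^2=\kappa/2$ gives a limiting error of at least $\kappa/2$. The choice $D=\lceil\kappa^{-2}\rceil$, $\lambda=1-\sigma$ gives at least $s/8$. For both choices, $\sigma(P)\ge\sigma$ and $\kappa(P)\le\kappa$ once $m$ is large. These chains are reversible and have uniform $\pi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graphs}]
By \eqref{eq:kappaM}, Theorem~\ref{thm:main} applies with $\kappa=d^{-1/2}$ and $\sigma=\sigma(P)/8$. Then $s\to0$, so $qt\to1$. Also $\pi_{\max}\le\kappa\to0$ by \eqref{eq:basic}, so Theorem~\ref{thm:rigid} gives the limit law.

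For the converse, take the Cartesian product of the complete graphs $K_D$ and $K_m$, with $D\to\infty$. Here $n=Dm$ and $d=D+m-2$. The adjacency eigenvalues are $d$, then $D-2$ with multiplicity $m-1$, and $n-m$ further eigenvalues equal to $m-2$ or $-2$. By \eqref{eq:transitive}, $\sigma(P)=m/d$ for large $D$, and
\[
t=(1+o(1))\Big((m-1)\frac d{2m}+n\Big).\qedhere
\]
\end{proof}

\subsection{Splitting states}
The remaining examples use states at which the two copies almost never meet. Given a chain and a non-empty set $W$ of states, replace each state outside $W$ by $N$ copies. A transition to such a state now leads to a uniformly chosen copy, and each copy has the outgoing law of the original. We call this \emph{splitting outside $W$}. It replaces $\hP$ by $U\hP U^\top$ and $\sqrt\pi$ by $U\sqrt\pi$, where $U$ is the isometry
\[
Ue_x:=e_x\quad(x\in W),\qquad Ue_x:=N^{-1/2}\sum_{j=1}^Ne_{(x,j)}\quad(x\notin W).
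\]
So, for $k\ge1$, splitting changes neither $\|B_k\|$ nor the entries of $B_k$ on $W\times W$. As $N\to\infty$, we have $\|\pi\|^2\to\sum_{x\in W}\pi_x^2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $0<\varepsilon<\frac12$ and $\lambda:=1-2\varepsilon$. On $\{0,1,2\}$, put
\[
P_{01}=P_{11}=P_{22}=1-\varepsilon,\qquad P_{02}=P_{12}=P_{20}=\varepsilon.
\]
The indicator of state $2$ is a two-state chain that switches with probability $\varepsilon$. Hence $\pi_0=\varepsilon/2$ and $(P^k)_{00}=\pi_0(1-\lambda^{k-1})$ for $k\ge1$. By the optional stopping argument of Lemma~\ref{lem:formula}, the stationary pair hits $(0,0)$ after a mean time
\[
\sum_{k\ge0}\Big(\frac{(P^k)_{00}^2}{\pi_0^2}-1\Big)=\frac1{\pi_0^2}-1+\frac1{4\varepsilon(1-\varepsilon)}-\frac1\varepsilon<\frac1{\pi_0^2}-\frac3{8\pi_0}.
\]
Split outside $W=\{0\}$. This mean hitting time is unchanged and is at least $t$, while $\|\pi\|\to\pi_0$ as $N\to\infty$. The claim follows for large $N$.
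\end{proof}

The next lemma turns an acyclic network into a chain with a large error.

\begin{lemma}\label{lem:embed}
Let $Q$ be a nilpotent substochastic matrix on a finite set $S$, and let $\mu$ be a positive vector with $\mu^\top Q\le\mu^\top$. Put $\hQ_{xy}:=(\mu_x/\mu_y)^{1/2}Q_{xy}$. Let $o\in W\subseteq S$, and put $g_y:=\sum_{k\ge1}(\hQ^k)_{oy}^2$ for $y\in W$. Assume that
\begin{enumerate}
\item[(i)] the columns $\hQ e_y$, $y\in W$, are pairwise orthogonal and $\|\hQ e_y\|^2<\kappa$;
\item[(ii)] $\sum_{k\ge0}\|\hQ^k\|<1/\sigma$ and $\|g\|<1$.
\end{enumerate}
Then
\[
\Err(\kappa,\sigma)\ge\frac{\mu_o\sum_{y\in W}\mu_yg_y}{\sum_{y\in W}\mu_y^2}-\frac{\|g\|^2}2.
\]
\end{lemma}

\begin{proof}
Add a state $\partial$ which receives the missing mass of each row of $Q$. For small $\gamma>0$, let $\partial$ jump to $y\in S$ with probability $\gamma(\mu-Q^\top\mu)_y$ and stay put otherwise. The measure equal to $\gamma\mu$ on $S$ and to $1$ at $\partial$ is positive and invariant. Every state leads to $\partial$, which has a loop, so the resulting chain is irreducible and aperiodic. As $\gamma\to0$, its matrices satisfy $\hP\to\hQ\oplus1$ and $B_1\to\hQ\oplus0$.

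Now split outside $W$. In what follows, first $N\to\infty$ and then $\gamma\to0$. In this limit, $\pi_{\max}\to0$ and $a_y\to\mu_y/(\sum_{x\in W}\mu_x^2)^{1/2}$ for $y\in W$.

\emph{The gap.} For $k\ge1$, the matrix $\Phi_0^k$ is the orthogonal direct sum of $B_k\otimes B_k$, $B_k\otimes\sqrt\pi\sqrt\pi^{\top}$ and $\sqrt\pi\sqrt\pi^{\top}\otimes B_k$. Hence $\|\Phi_0^k\|=\|B_k\|=\|B_1^k\|$, and
\[
\frac1{\sigma(P)}\le\|R\|\le\sum_{k\ge0}\|B_1^k\|\to\sum_{k\ge0}\|\hQ^k\|<\frac1\sigma.
\]
The limit may be taken inside the sum because $\|B_1\|\le1$ and $\|B_1^{|S|}\|\to0$.

\emph{The perturbation norm.} For a unit vector $c$, we have $\Phi Jc=\sum_yc_y\,\hP e_y\otimes\hP e_y$. The column of a copy has squared norm at most $1/N$, so the copies of any one split state contribute a vector of norm at most $N^{-1/2}$. The Gram matrix of the columns indexed by $W$ converges to that of $(\hQ e_y)_{y\in W}$. By (i), $\limsup\kappa(P)\le\max_{y\in W}\|\hQ e_y\|^2<\kappa$.

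\emph{The error.} Let $g'_y:=\sum_{k=1}^{|S|}(B_k)_{oy}^2$ for $y\in W\setminus\{o\}$, and $g'_y:=0$ otherwise. Nilpotency gives $g_o=0$, so $g'\to g$. The symmetric matrix $H:=\frac12\big(e_o(g')^\top+g'e_o^\top\big)$ has norm $\|g'\|/2$, which is eventually at most $\frac12$. Since $b\ge0$, we have $\Xi\ge\ip b{Hb}$. Writing $\eta:=\|b-a\|$, Proposition~\ref{prop:stability} gives
\[
\frac{qt}{1-\pi_{\max}}\ge1+\eta^2+\ip a{Ha}-\|g'\|\eta-\frac{\eta^2}2\ge1+a_o\ip{g'}a-\frac{\|g'\|^2}2.
\]
Passing to the limit proves the lemma.
\end{proof}

\subsection{Two non-reversible constructions}
Both constructions use
\[
S=\{o,c_1,\dots,c_\ell,y_1,\dots,y_\ell\},\qquad W=\{o,y_1,\dots,y_\ell\},\qquad\mu_o=1.
\]
Two copies that meet at $o$ travel in step along the corridor $c_1,c_2,\dots$, and they may meet again at the states $y_j$. Entries of $Q$ that are not listed are zero. In particular, $\hQ e_o=0$. Note also that $\|\hQ\|\le1$ whenever $\mu^\top Q\le\mu^\top$, by Jensen's inequality.

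\begin{lemma}[A leaking corridor]\label{lem:leak}
Let $\ell:=\lfloor\min\{\kappa^{-2/3},1/(4\sigma)\}\rfloor\ge1$. Then $\Err(\kappa,\sigma)\ge\kappa\sqrt\ell/128$.
\end{lemma}

\begin{proof}
Define $\varepsilon>0$ by $\varepsilon^2\sqrt\ell=\kappa/8$. Since $\kappa\ell^{3/2}\le1$, we have $\varepsilon\ell\le\frac12$. Put
\[
Q_{oc_1}=1,\qquad Q_{c_jy_j}=\varepsilon\quad(j\le\ell),\qquad Q_{c_jc_{j+1}}=1-\varepsilon\quad(j<\ell),
\]
and let $\mu_{c_j}=1$ and $\mu_{y_j}=\ell^{-1/2}$. Then $\mu^\top Q\le\mu^\top$, because $\varepsilon\le\ell^{-1/2}$.

The column $\hQ e_{y_j}$ is a multiple of $e_{c_j}$ with squared norm $\kappa/8$. As $Q^{\ell+2}=0$, we have $\sum_k\|\hQ^k\|\le\ell+2\le3\ell<1/\sigma$. Finally,
\[
g_{y_j}=(1-\varepsilon)^{2j-2}\,\frac\kappa8\in\Big[\frac\kappa{32},\frac\kappa8\Big].
\]
Since $\kappa\sqrt\ell\le1$, Lemma~\ref{lem:embed} applies and gives
\[
\Err(\kappa,\sigma)\ge\frac{\kappa\sqrt\ell}{64}-\frac{\kappa^2\ell}{128}\ge\frac{\kappa\sqrt\ell}{128}.\qedhere
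\]
\end{proof}

In the second construction the copies stay in the corridor until its end. The gap comes instead from the growth of the invariant measure along the corridor, which can therefore be longer than $1/\sigma$.

\begin{lemma}[A widening corridor]\label{lem:widen}
If $s\le e^{-9}$, then $\Err(\kappa,\sigma)\ge\frac s{48}\log\frac2s$.
\end{lemma}

\begin{proof}
Let $\rho:=(1-2\sigma)^{-2}$. For $\sigma\le\frac14$ we have
\[
\log\rho\le6\sigma,\qquad\rho^2-1\ge8\sigma,\qquad1-\rho^{-2}\ge2\sigma.
\]
Put $\ell:=\lfloor\log(2/s)/(2\log\rho)\rfloor$. Call $\{o\}$ layer $0$ and $\{c_j,y_j\}$ layer $j$. For $1\le j\le\ell$, every state of layer $j-1$ moves to $y_j$ with probability $\kappa$ and to $c_j$ with probability $1-\kappa$. Let $\mu_{y_j}=\kappa\rho^j$ and $\mu_{c_j}=(1-\kappa)\rho^j$. Then $\mu^\top Q\le\mu^\top$ and
\[
\hQ=\rho^{-1/2}\sum_{j=1}^\ell\psi_{j-1}\psi_j^\top,\qquad\psi_0:=e_o,\quad\psi_j:=\sqrt\kappa\,e_{y_j}+\sqrt{1-\kappa}\,e_{c_j}.
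\]
The $\psi_j$ are orthonormal. So $\|\hQ\|=1-2\sigma$ and $\sum_k\|\hQ^k\|\le1/(2\sigma)$. The columns $\hQ e_{y_j}=(\kappa/\rho)^{1/2}\psi_{j-1}$ satisfy (i) of Lemma~\ref{lem:embed}. Moreover $g_{y_j}=\kappa\rho^{-j}$, and hence
\[
\|g\|^2\le\frac{\kappa^2}{\rho^2-1}\le\frac s8,\qquad\sum_{y\in W}\mu_yg_y=\ell\kappa^2,\qquad\sum_{y\in W}\mu_y^2\le1+\frac{\kappa^2\rho^{2\ell}}{1-\rho^{-2}}\le2.
\]
Using $\ell\ge\log(2/s)/(12\sigma)-1$ and $\kappa^2\le s/4$, we conclude from Lemma~\ref{lem:embed} that
\[
\Err(\kappa,\sigma)\ge\frac{\ell\kappa^2}2-\frac s{16}\ge\frac s{24}\log\frac2s-\frac{3s}{16}\ge\frac s{48}\log\frac2s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(a)]
Lemma~\ref{lem:leak} bounds $\Err(\kappa,\sigma)$ from below by a constant multiple of the first term in \eqref{eq:main}. Lemma~\ref{lem:widen} does the same for the second term when $s\le e^{-9}$. For larger $s$ the logarithm is bounded, and the lower bound from part (b) suffices.
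\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} marks the limit of the perturbative approach: no error bound for \eqref{eq:approx} that depends only on $\kappa(P)$ and $\sigma(P)$ can improve on \eqref{eq:main} by more than a constant factor in the stated range. For the larger quantity $\hat M$, we have identified the threshold $\hat M=o(\sigma(P))$ but not the optimal error.

The two non-reversible constructions are weighted chains with very uneven invariant distributions. We do not know whether simple random walks on directed graphs can attain \eqref{eq:main}. The best coefficient of $\|\pi\|^{-1}$ in Theorem~\ref{thm:lower}, in the limit $\|\pi\|\to0$, is also open. It lies between $3/8$ and $1$.

Finally, Theorems~\ref{thm:lower} and~\ref{thm:rigid} suggest a comparison of distributions. Does every sequence of chains with $\pi_{\max}\to0$ satisfy $\liminf\PB(\|\pi\|^2\tau>x)\ge e^{-x}$ for all $x>0$? Our arguments do not decide this.

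\section{Literature}
\renewcommand{\refname}{}
\end{document}
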